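# Greedy Selection Is Nearly Minimax Optimal for Every Scalable Class of Linear Bandits with Action-Adaptive Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a contextual bandit learner with linear payoff functions loses by being *greedy*. Such a learner fixes one possibly random weight vector before seeing the context, and then selects the action with the largest linear score. Take any set of weight vectors in the unit ball, and any family of $K$-action contexts in the unit ball that is closed under scaling down. Suppose that rewards are bounded, and that contexts may depend on past actions but not on past rewards. We convert every learner with worst-case expected regret $R\ge\sqrt T$ on this class into a greedy learner with expected regret $\mathcal O(R\ln K\ln^{7/2}T)$. The conversion is black-box, has polynomial overhead, and its loss does not depend on the dimension. It runs the given learner entirely inside the update step, on pseudo-rewards that behave like fresh true rewards. We also show that the result fails by a polynomial factor if closure under scaling is dropped, or if the given learner is only guaranteed against oblivious contexts.

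**Keywords:** contextual bandit, pseudo-reward, greedy selection, minimax regret

## 1. Introduction

In the *contextual bandit problem*, a learner repeatedly observes a context, selects an action, and updates its model from the reward of that action alone. The selection and the update have different time budgets. An advertising system must select while the user waits, but it can update after the page has been served. It would ideally store a single weight vector and select by comparing inner products. We call such a learner greedy.

Chou et al. (2014) suggested that exploration could be moved out of the selection step by updating with *pseudo-rewards*, which are artificial rewards for actions that were not selected. Their algorithm LinPRGreedy is greedy and did well in several experiments, but has no regret guarantee. Their suggestion raises a question that goes beyond any one algorithm or rate. *Can every form of exploration be moved into the update step?*

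There is reason for doubt. An unrestricted learner can inspect the context, compare the cost and the information of each action, and take a known bad action when its information is cheap. A greedy learner must decide how to explore before it knows which actions are offered.

We prove that the answer is nevertheless yes, in the minimax sense and up to logarithmic factors, under two conditions. The family of contexts must be closed under scaling down, and the environment may react to actions but not to rewards. The set of possible weight vectors is an arbitrary subset of the unit ball. It may be sparse, low-rank or discrete, and its minimax regret need not be known.

Our algorithm, Linear Pseudo-reward Mimicking (LinPRMimic), lets a given learner play an imaginary game during the update step. It manufactures the rewards of that game from the real ones, and records how much more information it has handed out than it has collected. This debt determines a random perturbation of the weights, which steers the greedy selections toward repaying it.

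We complement the theorem with two lower bounds that hold for all greedy learners. Without closure under scaling, regret $\tilde{\mathcal O}(\sqrt T)$ can become $\Omega(T^{2/3})$. With that closure, but with learners compared only on oblivious contexts, it can become $\Omega(T^{3/5})$.

Section 2 gives the setup and reviews earlier work. Section 3 derives and analyzes LinPRMimic. Section 4 presents its consequences and the lower bounds. Section 5 treats the normalization used by Chou et al. (2014), and Section 6 concludes.

## 2. Preliminaries

Let $T,K\ge2$ and $[K]=\{1,\dots,K\}$. Constants in $\mathcal O(\cdot)$ are absolute, and $\tilde{\mathcal O}(\cdot)$ also hides logarithms of $K$, $T$ and $d$. Following Chu et al. (2011), a context is a list $X=(\mathbf x_1,\dots,\mathbf x_K)$ of vectors in the unit ball of $\mathbb R^d$. A *class* consists of a subset $\mathcal U$ of the unit ball and a set $\mathcal X$ of contexts. It is *scalable* if $sX\in\mathcal X$ whenever $X\in\mathcal X$ and $0<s\le1$. For example, contexts described by norm bounds and sparsity constraints give a scalable class.

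An *action-adaptive environment* first fixes $\mathbf u\in\mathcal U$. In iteration $t$ it chooses a context $X_t\in\mathcal X$ and, for each action $a$, a distribution on $[-1,1]$ with mean $\mathbf u^\top\mathbf x_{t,a}$. These choices may depend on its private randomness and on the actions $a_1,\dots,a_{t-1}$. It is *oblivious* if it ignores the actions. The learner sees $X_t$, selects $a_t$, and receives a fresh draw $r_t$ from the distribution of $a_t$. We write

$$\mathbf x_t=\mathbf x_{t,a_t},\qquad \Delta_t(\mathbf x)=\max_a\mathbf u^\top\mathbf x_{t,a}-\mathbf u^\top\mathbf x,\qquad \operatorname{regret}(T)=\sum_{t=1}^T\Delta_t(\mathbf x_t).$$

A learner is *greedy* if it chooses $\mathbf w_t\in\mathbb R^d$ before seeing $X_t$, possibly at random, and selects

$$a_t=\operatorname*{argmax}_{a\in[K]}\mathbf w_t^\top\mathbf x_{t,a},\tag{1}$$

with ties going to the smallest index. Let $R_T^*$ be the minimax expected regret of a class against action-adaptive environments. Let $G_T^*\ge R_T^*$ be the same quantity for greedy learners.

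Greedy learners have mostly been analyzed one at a time. For the whole unit ball, linear Thompson sampling has regret $\tilde{\mathcal O}(d\sqrt T)$ with finitely many actions (Agrawal and Goyal, 2013). Feel-Good Thompson sampling has regret $\tilde{\mathcal O}(\min\{K,d\}^{1/2}\sqrt{dT})$ (Zhang, 2022). Both bounds also allow contexts that depend on rewards. Hanna et al. (2023) use greedy policies to reduce i.i.d. contexts to a fixed action set, and Gopalan (2026) obtains $\mathcal O(d\sqrt T)$ for fixed action sets. These results do not compare $G_T^*$ with $R_T^*$ on a general class.

Another line of work assumes that the contexts are diverse enough to make exploration unnecessary (Kannan et al., 2018; Bastani et al., 2021). Within it, Raghavan et al. (2018) are closest to us. For randomly perturbed contexts and Gaussian rewards, they show that the data of a batched greedy algorithm can simulate the rewards of any other algorithm, and they deduce a comparison of Bayesian regrets. We borrow this idea of comparison by simulation. We assume neither diversity nor a prior, so our learner has to acquire the necessary data itself.

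## 3. Linear Pseudo-reward Mimicking

Fix a scalable class and a learner $\mathcal B$ whose expected regret over $T$ iterations is at most $R$ in every action-adaptive environment of the class. Assume $R\ge\sqrt T$, and set

$$J=\lceil3\ln T\rceil+2,\quad \tau=\frac1{24J},\quad \alpha=\frac{\tau^2}{8J^2},\quad \beta=8J,\quad \sigma=\sqrt{\beta/\alpha}=192J^{5/2},\quad \epsilon=\frac{\sigma R}{T}.$$

If $\epsilon>1$, every learner has regret at most $2T\le2\sigma R$. We therefore assume $1/T\le\epsilon\le1$. The design has three parts.

**Generating pseudo-rewards.** We maintain a *store* $(\boldsymbol\theta,\mathbf P)$. The intended invariant is that $\boldsymbol\theta\sim\mathcal N(\mathbf u,\mathbf P^{-1})$, conditionally on all contexts, actions and pseudo-rewards so far. The store supports two operations.

Deposit$(\mathbf x,r)$ requires $\mathbf x^\top\mathbf P^{-1}\mathbf x\le4J$. It absorbs a real reward by a randomized least-squares step, given in Appendix A, and replaces $\mathbf P$ by $\mathbf P+\alpha\mathbf x\mathbf x^\top$.

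Withdraw$(\mathbf z)$ requires $\mathbf P'=\mathbf P-\beta\mathbf z\mathbf z^\top\succ0$. It draws $\zeta\sim\mathcal N(0,\beta^{-1}-\mathbf z^\top\mathbf P^{-1}\mathbf z)$ and computes

$$y=\mathbf z^\top\boldsymbol\theta+\zeta,\qquad \boldsymbol\theta'=(\mathbf P')^{-1}(\mathbf P\boldsymbol\theta-\beta y\mathbf z).\tag{2}$$

The store becomes $(\boldsymbol\theta',\mathbf P')$, and the pseudo-reward is $y$ clipped to $[-1,1]$. This is the standard splitting of a Gaussian observation into independent parts (see Leiner et al., 2025).

**Choosing $\mathbf w_t$.** The weight vector is a perturbation of a center $\mathbf v_t$. The center imitates the actions of $\mathcal B$ by gradient steps, as in online inverse optimization (Bärmann et al., 2017; Sakaue et al., 2025). A *debt* matrix $\mathbf D_t$ records withdrawals minus deposits. The perturbation is drawn using the matrix $\boldsymbol\Sigma_t=\exp(\mathbf D_{t-1}/4)/T$, as in matrix multiplicative weights (Arora et al., 2012). It is multiplied by a random scale, which at *level* $i\ge0$ equals

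$$\gamma_i=2^i\sqrt\epsilon,\qquad\text{with probability}\qquad p_i=\frac34\,4^{-i}=\frac{3\epsilon}{4\gamma_i^2}.$$

**Consulting $\mathcal B$.** Define the estimated gap and the width of each action by

$$g_{t,a}=\max_b\mathbf v_t^\top\mathbf x_{t,b}-\mathbf v_t^\top\mathbf x_{t,a}\in[0,2],\qquad c_{t,a}=\sqrt{\mathbf x_{t,a}^\top\boldsymbol\Sigma_t\mathbf x_{t,a}}.$$

We regard $c_{t,a}^2$ as the price of the information in action $a$. Showing $\mathcal B$ a context $m$ times at scale $1/m$ keeps the regret at stake unchanged, but divides the information it consumes by $m$. We let $m_t$ be the least positive integer such that

$$c_{t,a}^2\le m_tg_{t,a}+\epsilon m_t^2\qquad\text{for all }a\in[K].\tag{3}$$

Whatever $\mathcal B$ then selects, its information is paid for by its own estimated regret, up to $\epsilon$ per call.

> **Algorithm 1** Linear Pseudo-reward Mimicking (LinPRMimic)
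>
> Initialize $\mathbf v_1=\mathbf 0$, $\mathbf D_0=\mathbf 0$, $\mathbf P=\mathbf I/(2J)$ and $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\mathbf P^{-1})$. Replace $\mathcal B$ by a fresh copy after every $T$ calls. For $t=1,\dots,T$:
>
> 1. Independently draw $\boldsymbol\xi_t\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_t)$ and a level $i_t$. Set $\mathbf w_t=\mathbf v_t+\gamma_{i_t}\boldsymbol\xi_t$.
> 2. Observe $X_t$, select $a_t$ by (1), and receive $r_t$.
> 3. Call Deposit$(\mathbf x_t,r_t)$ and compute $m_t$.
> 4. If $\epsilon m_t>1$, set $\mathbf Z_t=\mathbf 0$ and $\mathbf v_{t+1}=\mathbf v_t$, and go to Step 7.
> 5. For $j=1,\dots,m_t$: show $X_t/(\sigma m_t)$ to $\mathcal B$, obtain its action $b$, set $\mathbf z_{t,j}=\mathbf x_{t,b}$, and give it the pseudo-reward Withdraw$(\mathbf z_{t,j}/(\sigma m_t))$.
> 6. Set $\bar{\mathbf z}_t=m_t^{-1}\sum_j\mathbf z_{t,j}$ and $\mathbf Z_t=m_t^{-2}\sum_j\mathbf z_{t,j}\mathbf z_{t,j}^\top$. Let $\mathbf v_{t+1}$ be the projection of $\mathbf v_t+(\bar{\mathbf z}_t-\mathbf x_t)/(2\sqrt T)$ onto the unit ball.
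> 7. Set $\mathbf D_t=\mathbf D_{t-1}+\mathbf Z_t-\mathbf x_t\mathbf x_t^\top$.

Only Step 2 runs while the user waits. Call iteration $t$ *active* if $\epsilon m_t\le1$, and let $q_t=\min\{\epsilon m_t,1\}$. In an active iteration, let $\bar g_t$ be the average of $g_{t,b}$ over the $m_t$ actions of $\mathcal B$. Otherwise let $\bar g_t=0$. By (3), whatever $\mathcal B$ selects,

$$\operatorname{tr}(\boldsymbol\Sigma_t\mathbf Z_t)\le\bar g_t+q_t\le3.\tag{4}$$

Our first lemma shows that the store is never exhausted.

**Lemma 1** *In every run, $\mathbf P\succeq\mathbf I/(4J)$ at all times, so all operations are well defined. Moreover,*

$$\sum_tc_{t,a_t}^2\le3\sum_t(\bar g_t+q_t)+2.$$

**Proof** Let $\Phi_t=\frac4T\operatorname{tr}(\exp(\mathbf D_t/4)-\mathbf I)$ and $\mathbf M=(\mathbf Z_t-\mathbf x_t\mathbf x_t^\top)/4$. Both $\mathbf Z_t$ and $\mathbf x_t\mathbf x_t^\top$ lie between $\mathbf 0$ and $\mathbf I$. Hence $e^{\mathbf M}\preceq\mathbf I+\mathbf M+\mathbf M^2$ and $\mathbf M^2\preceq(\mathbf Z_t+\mathbf x_t\mathbf x_t^\top)/8$. The Golden–Thompson inequality, $\operatorname{tr}e^{\mathbf A+\mathbf M}\le\operatorname{tr}(e^{\mathbf A}e^{\mathbf M})$ for symmetric matrices, gives

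$$\Phi_t-\Phi_{t-1}\le4\operatorname{tr}\big(\boldsymbol\Sigma_t(\mathbf M+\mathbf M^2)\big)\le\tfrac32\operatorname{tr}(\boldsymbol\Sigma_t\mathbf Z_t)-\tfrac12c_{t,a_t}^2.\tag{5}$$

Since $\mathbf D_t\succeq-\sum_{s\le t}\mathbf x_s\mathbf x_s^\top$, its negative eigenvalues sum to at least $-T$. They therefore contribute at least $-1$ to $\Phi_t$. Summing (5) and using (4) proves the stated inequality.

By (4) and (5), we also have $\Phi_t\le9T/2$. Thus $\exp(\lambda_{\max}(\mathbf D_t)/4)\le1+\frac T4(\frac{9T}2+1)\le2T^2$, and so $\mathbf D_t\preceq4J\mathbf I$. Because $\beta/\sigma^2=\alpha$, iteration $t$ ends with $\mathbf P=\mathbf I/(2J)-\alpha\mathbf D_t\succeq\mathbf I/(4J)$. This holds for every choice of actions in Step 5, during which $\mathbf P$ only decreases toward its final value. ■

The *transcript* of a run consists of the environment's choices and private randomness, the randomness of $\mathcal B$, the draws in Step 1, all actions, and all pseudo-rewards. It omits $\boldsymbol\theta$, the store's internal randomness and the real rewards. The transcript determines the regret.

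In the *ideal run*, each call Withdraw$(\mathbf z)$ instead returns a fresh draw from $\mathcal N(\mathbf u^\top\mathbf z,1/\beta)$, conditioned to lie within $1/2$ of its mean. This is a true reward for $\mathbf z$: it lies in $[-1,1]$ and has mean $\mathbf u^\top\mathbf z$. The next lemma, proved in Appendix A, lets us analyze the ideal run in place of the real one.

**Lemma 2** *In any action-adaptive environment, every event $E$ determined by the transcript satisfies $\Pr(E)\le3\Pr_{\rm ideal}(E)+1/T$.*

The key step is the following. It shows that the information collected by the greedy selection pays both for its own estimated gap and for the calls to $\mathcal B$. Let $\mathbb E_t$ denote expectation given $X_t$ and the transcript of earlier iterations. Put

$$\kappa=1+2\ln K,\qquad\Lambda=10^9,\qquad H_t=\mathbb E_t\min\{c_{t,a_t}^2,\Lambda\}.$$

**Lemma 3** *For every $t$, we have $\mathbb E_t\,g_{t,a_t}\le H_t/12+19\kappa J\epsilon$ and $q_t\le H_t/40+\mathcal O(\kappa\epsilon)$.*

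**Proof** Drop the subscript $t$ and write $A$ for the selected action. First condition also on the level $i$, and let $I_i$ be the resulting expectation of $\min\{c_A^2,\Lambda\}$. Then $H=\sum_ip_iI_i$. By (1),

$$\gamma_i\boldsymbol\xi^\top\mathbf x_A-g_A\ge\gamma_i\boldsymbol\xi^\top\mathbf x_b-g_b\qquad\text{for every }b.\tag{6}$$

Let $W=\max_a(\boldsymbol\xi^\top\mathbf x_a)_+/c_a$, with $0/0=0$. Integrating the union bound $\Pr(W^2>y)\le\frac K2e^{-y/2}$ over $y\ge2\ln K$ gives $\mathbb EW^2\le\kappa$. For the event $F=\{c_A^2\le\Lambda\}$, the Cauchy–Schwarz and Markov inequalities give

$$\mathbb E[(\boldsymbol\xi^\top\mathbf x_A)_+\mathbf 1_F]\le\sqrt{\kappa I_i},\qquad\Pr(F^c)\le I_i/\Lambda.\tag{7}$$

Call level $i$ *rich* if $I_i\ge10^5$. Suppose that it is not rich, so that $\Pr(F^c)\le10^{-4}$. Let $b$ be any action with $g_b\le\gamma_ic_b/8$. By (6), $(\boldsymbol\xi^\top\mathbf x_A)_+\ge(\boldsymbol\xi^\top\mathbf x_b)_+-c_b/8$. Since $\mathbb E[|\boldsymbol\xi^\top\mathbf x_b|\mathbf 1_{F^c}]\le c_b/100$, we obtain

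$$\sqrt{\kappa I_i}\ge c_b\Big(\frac1{\sqrt{2\pi}}-\frac1{100}-\frac18\Big)\ge\frac{c_b}4.\tag{8}$$

For the first claim, take $b$ with $g_b=0$. Use (6) on $F$ and $g_A\le2$ outside $F$, and recall that $\mathbb E\,\boldsymbol\xi^\top\mathbf x_b=0$. At a level that is not rich, (7) and (8) give

$$\mathbb E[g_A\mid i]\le\frac{2I_i}\Lambda+\gamma_i\sqrt{\kappa I_i}+\frac{\gamma_ic_b}{100}\le\frac{2I_i}\Lambda+2\gamma_i\sqrt{\kappa I_i}\le\frac{I_i}{12}+24\kappa\gamma_i^2.$$

The last bound also holds at a rich level, since $g_A\le2$. The levels $i<J$ therefore contribute at most $H/12+18\kappa J\epsilon$ to $\mathbb Eg_A$. The other levels contribute at most $2\cdot4^{-J}\le\epsilon$.

For the second claim, let $n=m-1$, so that $q\le\epsilon+\min\{\epsilon n,1\}$. We may assume $n\ge1$. By the minimality of $m$, some action $b$ has $c_b^2>ng_b+\epsilon n^2$. Let $i$ be the least level with $\gamma_i\ge8g_b/c_b$. Then $\gamma_i\le\max\{\sqrt\epsilon,16g_b/c_b\}$. Both $\sqrt\epsilon$ and $g_b/c_b$ are at most $c_b/n$, and $(g_b/c_b)^2\le g_b/n\le2/n$. Hence

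$$\gamma_i\le16c_b/n\qquad\text{and}\qquad\gamma_i^2\le\max\{\epsilon,512/n\}.$$

If level $i$ is rich, the second bound gives $H\ge10^5p_i\ge40\min\{\epsilon n,1\}$. Otherwise the first bound and (8) give

$$H\ge\frac{3\epsilon n^2}{1024c_b^2}\cdot\frac{c_b^2}{16\kappa}\ge\frac{\epsilon n^2}{6000\kappa}.$$

In that case $\epsilon n\le\sqrt{6000\kappa\epsilon H}\le H/40+60000\kappa\epsilon$. ■

The three lemmas lead to our main result.

**Theorem 4** *Consider any scalable class in the unit ball, with rewards in $[-1,1]$. Suppose that $R\ge\sqrt T$ and that $\mathcal B$ has expected regret at most $R$ in every action-adaptive environment of the class. Then in every such environment the greedy learner LinPRMimic satisfies*

$$\mathbb E\operatorname{regret}(T)=\mathcal O\big(R\ln K\ln^{7/2}T\big).$$

*It calls $\mathcal B$ an expected $\mathcal O(T\ln K\ln T)$ times.*

**Proof** We work in the ideal run. Let $H$, $L$ and $Q$ be the expectations of $\sum_tH_t$, $\sum_t\bar g_t$ and $\sum_tq_t$. Let $N$ be the expected number of calls, and $\mathrm{Reg}$ the expected regret. Note that $Q\ge\epsilon T$ and $Q\ge\epsilon N$. Lemma 1 gives

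$$H\le3L+3Q+2.\tag{9}$$

Condition on everything that precedes the start of a copy of $\mathcal B$. The contexts shown to this copy belong to $\mathcal X$, by scalability. They are functions of its earlier actions and of randomness independent of the copy and its reward noise. Indeed, the rest of the algorithm and the real environment depend on the pseudo-rewards only through those actions. The copy thus faces an action-adaptive environment of the class. Its expected regret is at most $R$, even if it is stopped early, because the regret terms are nonnegative.

At most $1+N/T$ copies are started in expectation, and their total regret in an active iteration is $\Delta_t(\bar{\mathbf z}_t)/\sigma$. Therefore

$$\mathbb E\sum_{t\text{ active}}\Delta_t(\bar{\mathbf z}_t)\le\sigma R(1+N/T)=\epsilon T+\epsilon N\le2Q.\tag{10}$$

Step 6 is projected gradient descent with step size $\eta=1/(2\sqrt T)$ and gradients of norm at most $2$. Telescoping $\|\mathbf v_t-\mathbf u\|^2$ gives

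$$\sum_{t\text{ active}}(\mathbf v_t-\mathbf u)^\top(\mathbf x_t-\bar{\mathbf z}_t)\le\frac1{2\eta}+2\eta T=2\sqrt T.$$

The summand equals $\bar g_t-g_{t,a_t}+\Delta_t(\mathbf x_t)-\Delta_t(\bar{\mathbf z}_t)$. In an inactive iteration, $\Delta_t(\mathbf x_t)\le2=2q_t$. Together with (10) and the first part of Lemma 3, this yields

$$\mathrm{Reg}+L\le4Q+H/12+19\kappa J\epsilon T+2\sqrt T.$$

Substitute $L\ge H/3-Q-2/3$ from (9), and then $Q\le H/40+\mathcal O(\kappa\epsilon T)$ from Lemma 3. All terms are finite, and we get

$$\mathrm{Reg}+H/8\le\mathcal O(\kappa J\epsilon T)+2\sqrt T+2/3=\mathcal O(\kappa J\sigma R).\tag{11}$$

It follows also that $N\le Q/\epsilon=\mathcal O(\kappa JT)$.

The regret lies in $[0,2T]$, and the number of calls lies in $[0,T^2]$. Integrating Lemma 2 over their tails shows that their expectations in the real run are at most $3\,\mathrm{Reg}+2$ and $3N+T$. ■

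Apart from running $\mathcal B$, each iteration and each call takes time polynomial in $d$, $K$ and $\ln T$ in real arithmetic.

The proof uses the guarantee of $\mathcal B$ only for the rewards of the ideal run. It also applies if $\mathcal B$ is designed for standard Gaussian noise. In that case we replace the clipping after (2) by adding independent $\mathcal N(0,1-1/\beta)$ noise, and let the ideal rewards be $\mathcal N(\mathbf u^\top\mathbf z,1)$.

## 4. Consequences and Limits

**Minimax regret.** Theorem 4 determines the greedy minimax regret of every scalable class, up to logarithms.

**Corollary 5** *For every scalable class and action-adaptive environments,*

$$R_T^*\le G_T^*=\mathcal O\big((R_T^*+\sqrt T)\ln K\ln^{7/2}T\big).$$

*For each fixed scalable class, there is also a constant $C$ such that $G_T^*\le CR_T^*\ln^{7/2}T$ for all $T\ge2$.*

**Proof** The first claim is Theorem 4 with $R=R_T^*+\sqrt T$.

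For the second, suppose first that every context has an action that is optimal for all of $\mathcal U$. The gap of each action is then a nonnegative linear function on the convex hull of $\mathcal U$. If it vanishes at a point $\mathbf w$ of the relative interior, it vanishes everywhere on the hull. So the fixed weight vector $\mathbf w$ gives $G_T^*=0$.

Otherwise there are a context $X$ and $\Delta>0$ such that every action has gap at least $\Delta$ under some $\mathbf u\in\mathcal U$. Show $X/(2\sqrt T)$ in every iteration, with rewards in $\{-1,1\}$. If all rewards were fair coins, some action would be selected at least $T/K$ times with probability at least $1/K$. Take $\mathbf u$ under which this action has gap at least $\Delta$. Under $\mathbf u$, the likelihood ratio of the fair-coin run has second moment at most $(1-\frac1{4T})^{-T}\le2$. By Cauchy–Schwarz, the same event has probability at least $1/(2K^2)$ under $\mathbf u$. Hence $R_T^*\ge\Delta\sqrt T/(4K^3)$, which absorbs the term $\sqrt T$. ■

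**Examples.** Consider the whole unit ball with action-adaptive contexts.

* SquareCB runs in polynomial time and has regret $\tilde{\mathcal O}(\sqrt{dKT})$ or $\tilde{\mathcal O}(K^{1/2}T^{3/4})$ against adaptive contexts, depending on its regression oracle (Foster and Rakhlin, 2020). Both rates now hold for greedy learners that run in polynomial time.
* For $2\le d\le T$, standard Gaussian noise and adaptive contexts, Jin (2026) obtains expected regret $\tilde{\mathcal O}(\min\{K,d\}^{1/4}\sqrt{dT})$, by algorithms that are not efficient. A greedy learner therefore has the same rate in our setting. This improves on the Feel-Good bound by a factor of $\min\{K,d\}^{1/4}$.

**Limits.** Randomization is necessary. Take the model of Chou et al. (2014), with a shared context and one weight vector per action. Let $K=d=2$, allow signed rewards, and let action 1 always pay zero. Against a deterministic greedy learner such as LinPRGreedy, always show a unit context orthogonal to $\mathbf w_{t,2}-\mathbf w_{t,1}$. Action 1 is always selected, so this sequence can be fixed in advance and does not depend on $\mathbf u_2$. The regrets for the four choices $\mathbf u_2\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$ sum to at least $T$.

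The two structural hypotheses of Theorem 4 cannot be removed either. The proof of the following theorem is in Appendix B.

**Theorem 6** *For all sufficiently large $T$, there are classes with $K,d=\mathcal O(T)$ that have the following properties.*

*(a) The first class is not scalable. It has $R_T^*=\tilde{\mathcal O}(\sqrt T)$, but every greedy learner has expected regret $\Omega(T^{2/3})$ in some environment with i.i.d. contexts.*

*(b) The second class is scalable. One learner has expected regret $\tilde{\mathcal O}(\sqrt T)$ in all of its oblivious environments, but every greedy learner has expected regret $\Omega(T^{3/5})$ in some environment with i.i.d. contexts.*

## 5. A Variant of LinPRMimic for Larger Weights

The model of Chou et al. (2014) fits our notation if $\mathbf u$ stacks the $K$ weight vectors and $\mathbf x_{t,a}$ holds the shared context in block $a$. However, $\|\mathbf u\|$ can then be as large as $\sqrt K$. To avoid losing this factor, we allow $\mathcal U$ to be any subset of

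$$\mathcal V=\{\mathbf v:\|\mathbf v\|\le\rho\text{ and }|\mathbf v^\top\mathbf x|\le1\text{ for every vector }\mathbf x\text{ occurring in }\mathcal X\},\qquad\rho\ge1.$$

We make four changes to Algorithm 1.

1. Start from $\mathbf P=\mathbf I/(2J\rho^2)$.
2. Use $\boldsymbol\Sigma_t=\Lambda\mathbf P^{-1}$, with $\mathbf P$ taken at the start of iteration $t$.
3. Divide both arguments of Deposit by $\max\{1,(\mathbf x_t^\top\mathbf P^{-1}\mathbf x_t)^{1/2}\}$.
4. In Step 6, use step size $\rho/(2\sqrt T)$ and project onto $\mathcal V$.

**Theorem 7** *Under the hypotheses of Theorem 4, but with $\mathcal U\subseteq\mathcal V$, this greedy learner has expected regret*

$$\mathcal O\big(R\ln K\ln^{7/2}T+\rho\sqrt T+d\ln^4T\ln(\rho T)\big).$$

**Proof** We replace Lemma 1 by an argument about $\ln\det\mathbf P$. Write $h_t=\min\{c_{t,a_t}^2,\Lambda\}$. The deposit raises $\ln\det\mathbf P$ by $\ln(1+\alpha h_t/\Lambda)\ge\alpha h_t/(2\Lambda)$. After the deposit, (4) gives

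$$\operatorname{tr}(\alpha\mathbf P^{-1}\mathbf Z_t)\le\alpha(\bar g_t+q_t)/\Lambda\le1/3.$$

The withdrawals therefore keep $\mathbf P$ positive definite, and lower $\ln\det\mathbf P$ by at most $3\alpha(\bar g_t+q_t)/(2\Lambda)$. The net increase over the run is at most $d\ln(1+\rho^2T)$. Hence (9) holds with its constant $2$ replaced by $(2\Lambda/\alpha)\,d\ln(1+\rho^2T)$.

The proof of Lemma 2 needs only that the operations are well defined, that $|\mathbf u^\top\mathbf x_{t,a}|\le1$, and that $\mathbf u^\top\mathbf P\mathbf u\le1/(2J)$ initially. Lemma 3 needs only that $g_{t,a}\in[0,2]$ and that $\boldsymbol\Sigma_t$ is determined by the earlier transcript. Both lemmas remain valid. The gradient descent term becomes $2\rho\sqrt T$, and the derivation of (11) gives the claim. ■

For the model of Chou et al. (2014) with $d$-dimensional contexts and rewards in $[-1,1]$, this gives $G_T^*=\tilde{\mathcal O}(R_T^*+\sqrt{KT}+Kd)$. That model contains the $K$-armed bandit, whose minimax regret is $\Omega(\sqrt{KT})$ for $T\ge K$ (Auer et al., 2002). Thus $G_T^*=\tilde{\mathcal O}(R_T^*)$ whenever $T\ge Kd^2$.

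## 6. Conclusion

For scalable classes with action-adaptive contexts, pseudo-rewards can move all exploration into the update step at a polylogarithmic cost in minimax regret. Without scalability, or in comparison with learners built only for oblivious contexts, the cost can be polynomial. Our constants are large, and we make no claim about practical performance. We also leave open whether the equivalence holds when contexts may depend on past rewards. Such contexts can reveal the contents of the store, so Lemma 2 does not apply to them.

## Appendix A. Proof of Lemma 2

A deposit must reduce the variance of a Gaussian estimate while keeping it Gaussian, using one bounded reward of unknown distribution. Related ideas appear in the signed-kernel reductions of Lou et al. (2024) and the Gaussian-preserving walk of Liu et al. (2022). The construction below is self-contained.

**Definition of Deposit$(\mathbf x,r)$.** Do nothing if $\mathbf x=\mathbf 0$. Otherwise let $s^2=\mathbf x^\top\mathbf P^{-1}\mathbf x\le4J$, $c=\alpha/(1+\alpha s^2)$ and $a=\tau/J$. Then $c\le a^2/8$. Expand

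$$\exp\big(2ca^{-2}\arcsin^2y\big)=\sum_{j\ge0}b_jy^{2j}.$$

The coefficients are nonnegative, with $b_0=1$ and $\sum_jb_j\le e^{\pi^2/16}\le2$. Let $h$ be the signed measure whose Fourier transform is

$$\hat h(\nu)=\int e^{\mathrm i\nu y}h(dy)=\sum_{j=0}^Jb_j\sin^{2j}(a\nu/2).$$

The function $\sin^2(a\nu/2)$ is the transform of $\frac12\delta_0-\frac14\delta_a-\frac14\delta_{-a}$. So $h$ is symmetric, is supported on the multiples of $a$ in $[-\tau,\tau]$, has total mass $1$, and has absolute mass at most $2$. Its transform agrees with $e^{c\nu^2/2}$ up to order $2J+1$ at $\nu=0$.

Define $k(y)=h([-\tau,y])-(y+\tau)/(2\tau)$ on $[-\tau,\tau]$, and $k=0$ elsewhere. Then $|k|\le3$, and $\int k=0$ by symmetry. With $Y=\mathbf x^\top\boldsymbol\theta$, draw $U\in[-\tau,\tau]$ from the density

$$\frac1{2\tau}+\mathbf 1\{|Y|\le3J+1\}\,(r-Y)\,k(y).\tag{12}$$

This is nonnegative because $3(3J+2)\le12J=1/(2\tau)$. Add $U\mathbf P^{-1}\mathbf x$ to $\boldsymbol\theta$, and then add $\alpha\mathbf x\mathbf x^\top$ to $\mathbf P$.

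**Lemma 8** *Let $\boldsymbol\theta\sim\mathcal N(\mathbf u,\mathbf P^{-1})$, and let $r\in[-1,1]$ be independent of $\boldsymbol\theta$ with mean $\mathbf u^\top\mathbf x$. After the deposit, the law of $\boldsymbol\theta$ is within total variation distance $e^{-J}$ of $\mathcal N(\mathbf u,(\mathbf P+\alpha\mathbf x\mathbf x^\top)^{-1})$.*

**Proof** Let $V=Y-\mathbf u^\top\mathbf x\sim\mathcal N(0,s^2)$. The vector $\boldsymbol\theta-\mathbf u-V\mathbf P^{-1}\mathbf x/s^2$ is independent of $(V,U)$. The deposit leaves it unchanged and replaces $V$ by $V+s^2U$. Also,

$$(\mathbf P+\alpha\mathbf x\mathbf x^\top)^{-1}=\mathbf P^{-1}-c\,\mathbf P^{-1}\mathbf x\mathbf x^\top\mathbf P^{-1}.$$

It therefore suffices to compare $(V+s^2U)/s$ with $\mathcal N(0,1-cs^2)$. Denote the density of the latter by $f^*$, and the standard normal density by $\varphi$.

Let $k_0$ be the uniform density on $[-\tau,\tau]$. Average (12) over $r$ and drop the indicator. Given $V$, this assigns to $U$ the signed density $k_0-Vk$. Dropping the indicator changes the joint law in $L^1$ by at most

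$$\|k\|_1\,\mathbb E\big[|V|\mathbf 1\{|V|>3J\}\big]\le12\tau s\,\varphi(3J/s)\le e^{-J}.$$

We have $\mathbb E[Ve^{\mathrm i\omega V}]=\mathrm is^2\omega e^{-s^2\omega^2/2}$, and $k'=h-k_0$ in the sense of distributions. Under the signed law, the Fourier transform of $V+s^2U$ is therefore

$$e^{-s^2\omega^2/2}\big(\hat k_0(s^2\omega)-\mathrm is^2\omega\,\hat k(s^2\omega)\big)=e^{-s^2\omega^2/2}\,\hat h(s^2\omega).$$

Thus $(V+s^2U)/s$ has the signed density $f(y)=\int\varphi(y-sz)\,h(dz)$.

Let $\mu_n$ be the moments of $h$, and define $\mu_n^*$ by $\sum_n\mu_n^*z^n/n!=e^{-cz^2/2}$. Then $\mu_n=\mu_n^*$ for $n\le2J$. For all $n$, we have $|\mu_n|\le2\tau^n$ and $|\mu_n^*|\le c^{n/2}\sqrt{n!}\le\tau^n\sqrt{n!}$.

The Hermite generating function $\sum_n\mathrm{He}_n(y)z^n/n!=e^{zy-z^2/2}$ gives $\int f\,\mathrm{He}_n=s^n\mu_n$ and $\int f^*\mathrm{He}_n=s^n\mu_n^*$. Both $f/\varphi$ and $f^*/\varphi$ belong to $L^2(\varphi)$. By Cauchy–Schwarz, Parseval's identity and $s\tau\le1/12$,

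$$\|f-f^*\|_1^2\le\sum_{n>2J}\frac{s^{2n}(\mu_n-\mu_n^*)^2}{n!}\le9\sum_{n>2J}(s\tau)^{2n}\le e^{-2J}.$$

The total variation distance is at most half the sum of the two $L^1$ errors. ■

**Proof of Lemma 2** Suppose that $\boldsymbol\theta\sim\mathcal N(\mathbf u,\mathbf P^{-1})$ before a withdrawal. In (2), $y\sim\mathcal N(\mathbf u^\top\mathbf z,1/\beta)$. The vector $\mathbf P\boldsymbol\theta-\beta y\mathbf z$ is jointly Gaussian with $y$. It has mean $\mathbf P'\mathbf u$, covariance $\mathbf P'$, and covariance $\mathbf z-\mathbf z=\mathbf 0$ with $y$. So $\boldsymbol\theta'\sim\mathcal N(\mathbf u,(\mathbf P')^{-1})$, independently of $y$. Since $|\mathbf u^\top\mathbf z|\le1/2$, the clipped value is within total variation distance $\Pr(|y-\mathbf u^\top\mathbf z|>1/2)\le e^{-J}$ of an ideal reward.

Let $\mathbf P_0$ be the initial value of $\mathbf P$. Define the *centered run* as the real run started from $\boldsymbol\theta\sim\mathcal N(\mathbf u,\mathbf P_0^{-1})$. We claim that after $n$ operations, the joint law of its transcript and $\boldsymbol\theta$ is within $ne^{-J}$ of the following law: the transcript is ideal, and given the transcript, $\boldsymbol\theta\sim\mathcal N(\mathbf u,\mathbf P^{-1})$. Here $\mathbf P$ is a function of the transcript.

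The claim follows by induction. Deposits are covered by Lemma 8, since the real reward is drawn afresh and never enters the transcript. Withdrawals are covered by the first paragraph. Every other step extends the transcript without reading $\boldsymbol\theta$ or any real reward. Such a step preserves the conditional law of $\boldsymbol\theta$ and cannot increase the distance. This is where we use that the environment does not see rewards. There are at most $T+T/\epsilon\le2T^2$ operations, and shorter runs can be padded with idle ones.

Finally, the likelihood ratio of the real run to the centered run is $\exp(-\mathbf u^\top\mathbf P_0\boldsymbol\theta_0+\frac12\mathbf u^\top\mathbf P_0\mathbf u)$, where $\boldsymbol\theta_0$ is the initial draw. In the real run, $\mathbf u^\top\mathbf P_0\boldsymbol\theta_0$ is a centered Gaussian with variance $\mathbf u^\top\mathbf P_0\mathbf u\le1/(2J)$. Outside an event of probability $e^{-J}$, the ratio is thus at most $e^{1+1/(4J)}\le3$. Hence

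$$\Pr(E)\le3\Pr\nolimits_{\rm ideal}(E)+(6T^2+1)e^{-J}\le3\Pr\nolimits_{\rm ideal}(E)+1/T.\qquad■$$

## Appendix B. Proof of Theorem 6

Both classes hide a secret that can be learned from costly probes. A greedy learner that is prepared to probe in a useful context must also probe in a decoy context.

**The construction.** Let $\ell=\lceil\log_2(16T)\rceil$ and $k=2\ell$. Choose an integer $1\le M\le T^{2/5}$ and $\mu>0$ with $\mu^2M\ell k\le1/4$. Take an orthonormal family consisting of $\mathbf f$, of $\mathbf e_\psi$ for $\psi\in\{-1,1\}^\ell$, and of $\mathbf e_{ijh}$ for $i\in[M]$, $j\in[\ell]$, $h\in[k]$. The set $\mathcal U$ consists of the vectors

$$\mathbf u=\tfrac12\mathbf f+\tfrac12\mathbf e_\psi+\mu\sum_{i,j,h}\omega_{ijh}\mathbf e_{ijh},\qquad\omega_{ijh}\in\{-1,1\},\qquad\prod_h\omega_{ijh}=\psi_j\ \text{ for all }i,j.$$

The signs in any one *block* $i$ determine the secret $\psi$.

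A *probe* is a vector $(\mathbf e_{ijh}-\mathbf f)/2$. Its mean reward is $\mu\omega_{ijh}/2-1/4\in[-3/8,-1/8]$. A *guess* is a vector $\mathbf e_{\psi'}/M$. Its mean reward is $1/(2M)$ if $\psi'=\psi$, and zero otherwise. The *task* context $X^{(i)}$ lists $\mathbf 0$, all guesses, and the probes of block $i$. The *decoy* context $X^{(0)}$ lists $\mathbf 0$ and all probes. We pad the lists with zero vectors to a common length $K=\mathcal O(T)$.

**Lemma 9** *Let $p\le1/2$, $s\in(0,1]$ and an integer $N$ satisfy*

$$pT\ge16,\qquad Np/M\ge3\ln(16M),\qquad\mu^2N(2p/M+s^2)\le3/8.$$

*Draw the contexts independently, as a uniformly chosen task with probability $p$ and as $sX^{(0)}$ otherwise. Let rewards lie in $\{-1,1\}$. Then every greedy learner has expected regret at least $\min\{Ns/64,\ pT/(16M)\}$ for some $\mathbf u\in\mathcal U$.*

**Proof** Draw $\mathbf u$ uniformly from $\mathcal U$. Call iteration $t$ *curious* if $\mathbf w_t$ gives some probe a positive score. This is decided before the context is drawn. Probes are selected only in curious iterations, and a curious iteration with a decoy context costs at least $s/8$. If there are at least $N$ curious iterations with probability at least $1/4$, the expected regret is at least $Ns/64$. Assume otherwise.

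Modify the learner to use $\mathbf w_t=\mathbf 0$ after its $N$-th curious iteration. For each probe, draw in advance a list of $\lfloor2Np/M\rfloor$ task rewards and $N$ decoy rewards. By the Chernoff bound, these lists suffice except with probability $Me^{-Np/(3M)}\le1/16$.

Let $P_+$ and $P_-$ be the laws of one list under the two values of its sign. Their Kullback–Leibler divergence is at most $\frac43\mu^2N(2p/M+s^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Given $\psi$, the $k$ lists indexed by a pair $(i,j)$ have the joint law

$$\Big(\frac{P_++P_-}2\Big)^{\otimes k}+\psi_j\Big(\frac{P_+-P_-}2\Big)^{\otimes k}.$$

So all lists together are within total variation distance $M\ell2^{-k}\le1/16$ of lists generated from independent uniform signs.

Consider a reference run that uses the latter lists, and fair coins for all other rewards. It is independent of $\psi$, so it selects the correct guess with probability at most $T2^{-\ell}\le1/16$. Except with probability $2/16$, the modified run can be coupled to agree with it until the correct guess is first selected. The modified learner thus selects that guess with probability at most $3/16$.

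Consequently, the original learner never selects the correct guess with probability at least $1/2$. By Chebyshev's inequality, there are at least $pT/2$ tasks with probability at least $3/4$. Each task without the correct guess costs at least $1/(2M)$. The expected regret is therefore at least $pT/(16M)$. ■

Both upper bounds use the same estimate. Suppose that a probe is selected at scales $s_1,s_2,\dots$ that do not depend on its rewards, with $\sum_ns_n^2\ge S:=24\mu^{-2}\ln T$. By the Azuma–Hoeffding inequality, the sign of $\sum_ns_n(r_n+s_n/4)$ equals the sign $\omega_{ijh}$ of the probe, except with probability $e^{-\mu^2S/8}=T^{-3}$.

**Part (a).** Take $M=1$, $\mu=T^{-1/4}$, $p=s^2=T^{-1/3}/8$, $N=\lfloor T^{5/6}\rfloor$ and $\mathcal X=\{X^{(1)},sX^{(0)}\}$. Lemma 9 gives the lower bound $\Omega(T^{2/3})$.

An unrestricted learner selects $\mathbf 0$ in decoys. It uses the first tasks to select each probe $\lceil S\rceil$ times, and afterwards selects the decoded guess. Its expected regret is $\mathcal O(\ell kS)=\tilde{\mathcal O}(\sqrt T)$ in every environment.

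**Part (b).** Take $M=\lfloor T^{2/5}\rfloor$ and $\mu^2=1/(4M\ell k)$. Let $\mathcal X$ contain the tasks and the decoy at all scales in $(0,1]$. Lemma 9 with $p=1/2$, $s^2=1/M$ and $N=M^2$ gives the lower bound $\Omega(T^{3/5})$.

For the upper bound, fix the sequence of contexts. Put $s_0=M/\sqrt T$ and $B=\ell k(S/s_0+1)=\tilde{\mathcal O}(\sqrt T)$. Call a task *heavy* if its scale is at least $s_0$, and call that scale its *weight*. The learner selects $\mathbf 0$ in all other iterations, at a total cost of at most $\sqrt T$.

The learner marks each heavy task of weight $s$ independently with probability $s/(MB)$. It selects $\mathbf 0$ in a block until the first mark in that block. From then on, it uses the heavy tasks of the block to select the probes one after another, each until it has received weight at least $S/s_0$. Completing a block takes weight at most $B$, costs at most $B$, and gives each of its probes $\sum_ns_n^2\ge S$. Once any block is complete, the learner selects the decoded guess in all heavy tasks. This guess is wrong with probability at most $M\ell kT^{-3}\le1/T$.

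Consider the shortest prefix of the sequence whose heavy tasks have weight at least $MB(1+\ln T)$, or the whole sequence if there is none. Its weight is at most $MB(2+\ln T)$. Selecting $\mathbf 0$ in its heavy tasks costs at most $B(2+\ln T)$. It contains at most $2+\ln T$ marks in expectation, so probing within it costs at most $B(2+\ln T)$ in expectation.

Suppose that the prefix is not the whole sequence. Call a heavy task in it *late* if that task and the later heavy tasks of its block in the prefix have total weight less than $B$. Late tasks have total weight less than $MB$, so the other heavy tasks have weight at least $MB\ln T$. With probability at least $1-1/T$, one of those is marked, and then some block is completed within the prefix. The heavy tasks after the prefix therefore cost $\mathcal O(1)$ in expectation. The total expected regret is $\mathcal O(B\ln T)=\tilde{\mathcal O}(\sqrt T)$. ■
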